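Claude

*Autonomous unpublished manuscript*

*Research article*

# A short proof of strong convergence for the inertial viscosity extragradient method with step sizes that are not too small

**Abstract:** Suantai et al. stated a strong convergence theorem for an inertial viscosity extragradient method for pseudomonotone, Lipschitz-type equilibrium problems in Hilbert spaces. We give a short, self-contained proof that needs no preliminary boundedness estimate, no lemma on real sequences and no division into cases. The printed statement puts no lower bound on the step sizes $\lambda_i$, and a one-dimensional example shows that it is false in that form. We prove it under its remaining hypotheses together with $\alpha_i/\lambda_i^2\to0$, where $\alpha_i$ is the viscosity parameter. This covers all admissible step sizes bounded away from zero, which the original argument tacitly requires, and also some that tend to zero. As in the original, the inertial term must be $o(\alpha_i)$.

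**Keywords:** equilibrium problem; extragradient method; viscosity approximation; inertial term; strong convergence

**Mathematics Subject Classification:** 47J25, 65K15, 47H05

## 1. Introduction

Fix a real Hilbert space $\mathcal H$, a nonempty closed convex set $\mathcal K\subset\mathcal H$ and a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ that vanishes on the diagonal. The equilibrium problem asks for a point of

$$S=EP(f,\mathcal K)=\{p\in\mathcal K: f(p,v)\ge0\ \text{ for all }v\in\mathcal K\}.\tag{1.1}$$

Tran et al. [16] carried the extragradient method of Korpelevich [8] over to this problem. Strongly convergent variants were obtained by Hieu [5], with a Halpern step, and by Muangchoo [11], with the viscosity step of Moudafi [10]. Shehu et al. [14] combined a Halpern step with the inertia of Polyak [12]. Suantai et al. [15] then studied the scheme

$$\begin{cases}
w_i=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta_i(x_i-x_{i-1}),\\
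y_i=\arg\min_{y\in\mathcal K}\{\lambda_if(w_i,y)+\frac12\|y-w_i\|^2\},\\
z_i=\arg\min_{y\in\mathcal K}\{\lambda_if(y_i,y)+\frac12\|y-w_i\|^2\},\\
x_{i+1}=(1-\tau)w_i+\tau z_i,
\end{cases}\tag{1.2}$$

where $V$ is a contraction. Their main result [15, Theorem 3.8] asserts that $x_i$ converges strongly to the point $u=P_SV(u)$. Its proof uses five preparatory lemmas, a four-term energy, two lemmas on real sequences and a two-case argument of the type introduced by Maingé [9].

We know of no other proof of that theorem, but shorter methods are known for results of its kind. The shortest we know first prove that the iterates are bounded, and then derive a recursion

$$d_{i+1}\le(1-a_i)d_i+a_ib_i,\qquad d_i=\|x_i-u\|^2.\tag{1.3}$$

One way to finish is the lemma of Saejung and Yotkaew [13], which requires $\limsup b_i\le0$ only along subsequences on which $d_i$ asymptotically does not decrease. A concise instance is [7, Theorem 2.3]; see [2] for viscosity iterations with quasinonexpansive mappings. Another way, which we recall from the literature on split fixed point problems (cf. [17]), puts the residual divided by $\alpha_i$ into $b_i$, proves $\limsup b_i\le0$, and applies Xu's lemma [18].

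In this paper we dispense with both the boundedness step and the lemma on (1.3). We show directly that, for each $\varepsilon>0$ and all large $i$,

$$d_{i+1}\le\max\{2\varepsilon,\ d_i-\rho\varepsilon\alpha_i\},\tag{1.4}$$

with a fixed $\rho>0$. Since $\sum\alpha_i=\infty$, convergence follows at once. The simplification comes from keeping the term $\rho\|w_i-u\|^2$ in the basic estimate. At an index where (1.4) fails, that single estimate bounds $w_i$, makes the residual small and supplies the contradiction. Nothing has to be known about the other indices.

Several ingredients are borrowed. The extragradient estimate goes back to [16]. Examining only the indices at which the distance fails to drop is the idea of [9, 13], and a related level-crossing argument is used for Halpern iterations in $\mathbb R^n$ in [3, Lemma 3.1]. Dividing the residual by $\alpha_i$ is the device recalled above. Absorbing an $o(\alpha_i)$ perturbation into the anchor appears in [1, Section 4].

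One correction to the statement is unavoidable. The hypotheses of [15] allow arbitrarily small $\lambda_i$, and then the conclusion can fail (Example 3.8). We assume $\alpha_i/\lambda_i^2\to0$, which is weaker than the usual repair $\inf_i\lambda_i>0$. Every other hypothesis is kept or weakened.

## 2. Preliminaries

We use the following textbook facts [4]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $q=P_Cx$ if and only if $q\in C$ and $\langle x-q,p-q\rangle\le0$ for all $p\in C$. If $g:\mathcal H\to\mathbb R$ is convex and lower semicontinuous and $w\in\mathcal H$, then $g+\frac12\|\cdot-w\|^2$ has exactly one minimizer on $\mathcal K$.

**Lemma 2.1.** *This minimizer $p$ satisfies*

$$2g(p)+\|p-w\|^2+\|v-p\|^2\le2g(v)+\|v-w\|^2,\qquad\forall v\in\mathcal K.$$

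*Proof.* Put $\varphi=2g+\|\cdot-w\|^2$. For $t\in(0,1)$,

$$\varphi(p)\le\varphi((1-t)p+tv)\le(1-t)\varphi(p)+t\varphi(v)-t(1-t)\|v-p\|^2.$$

Subtract $\varphi(p)$, divide by $t$ and let $t\downarrow0$. $\square$

The assumptions on the data are as follows.

**Condition 2.2.**

(A1) $f$ is pseudomonotone on $\mathcal K$: for $x,y\in\mathcal K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A2) There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathcal H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

(A3) If $v\in\mathcal K$ and $p_k\rightharpoonup p$ in $\mathcal K$, then $\limsup_kf(p_k,v)\le f(p,v)$.

(A4) $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in\mathcal H$.

(A5) $V:\mathcal H\to\mathcal H$ is Lipschitz with constant $\alpha\in[0,1)$.

We write $c=\max\{c_1,c_2\}$.

## 3. Main results

**Algorithm 3.1.** (Inertial viscosity extragradient method [15])

**Initialization.** Choose $x_0,x_1\in\mathcal H$, $\tau\in(0,1]$ and $\lambda\in(0,\frac1{2c})$.

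**Iteration.** For $i\ge1$, choose $\alpha_i\in(0,1]$, $\theta_i\ge0$ and $\lambda_i\in(0,\lambda]$, and compute $w_i,y_i,z_i,x_{i+1}$ from (1.2).

The version in [15] halts if $y_i=w_i$. Since convergence concerns infinite runs, we omit this test.

**Condition 3.2.**

(i) $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$;

(ii) $\frac{\theta_i}{\alpha_i}\|x_i-x_{i-1}\|\to0$;

(iii) $S\ne\emptyset$;

(iv) $\alpha_i/\lambda_i^2\to0$.

Put $\kappa=1-2\lambda c>0$. We begin with the standard estimate for one extragradient step.

**Lemma 3.3.** *Assume Condition 2.2. For $w\in\mathcal H$ and $s\in(0,\lambda]$, let $y$ and $z$ minimize $sf(w,\cdot)+\frac12\|\cdot-w\|^2$ and $sf(y,\cdot)+\frac12\|\cdot-w\|^2$ on $\mathcal K$, respectively. Let $r=(\|w-y\|^2+\|y-z\|^2)^{1/2}$. Then*

$$\|z-v\|^2+\kappa r^2\le\|w-v\|^2+2sf(y,v),\qquad\forall v\in\mathcal K.\tag{3.1}$$

*Proof.* Lemma 2.1, applied to $y$ with test point $z$ and to $z$ with test point $v$, gives

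$$\begin{aligned}
2sf(w,y)+\|y-w\|^2+\|z-y\|^2&\le2sf(w,z)+\|z-w\|^2,\\
2sf(y,z)+\|z-w\|^2+\|v-z\|^2&\le2sf(y,v)+\|v-w\|^2.
\end{aligned}$$

Add these and use $f(w,z)-f(w,y)-f(y,z)\le cr^2$. $\square$

The next fact is well known and is needed only to define $P_S$.

**Lemma 3.4.** *Under Condition 2.2, $S$ is closed and convex.*

*Proof.* The set $M=\{p\in\mathcal K:f(y,p)\le0\text{ for all }y\in\mathcal K\}$ is closed and convex by (A4), and contains $S$ by (A1). Given $p\in M$, apply (3.1) with $w=p$ and $s=\lambda$. The choice $v=p$ gives $r=0$, so $y=z=p$. Then (3.1) reads $f(p,v)\ge0$ for all $v\in\mathcal K$. Hence $S=M$. $\square$

**Theorem 3.5.** *Under Conditions 2.2 and 3.2, the sequence $\{x_i\}$ of Algorithm 3.1 converges strongly to the unique point $u$ with $u=P_SV(u)$.*

*Proof.* The contraction $P_SV$ has a unique fixed point $u$. Let $r_i$ be the number $r$ of Lemma 3.3 at step $i$, and set

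$$\rho=1-\alpha,\qquad d_i=\|x_i-u\|^2,\qquad g_i=V(u)-u+\frac{\theta_i}{\alpha_i}(x_i-x_{i-1}).$$

By Condition 3.2 (ii), $g_i\to V(u)-u$ strongly.

*The basic estimate.* By (A1), $f(y_i,u)\le0$. So the convexity of $\|\cdot\|^2$ and (3.1) give

$$d_{i+1}\le(1-\tau)\|w_i-u\|^2+\tau\|z_i-u\|^2\le\|w_i-u\|^2-\tau\kappa r_i^2.\tag{3.2}$$

Next,

$$w_i-u=\big[(1-\alpha_i)(x_i-u)+\alpha_i(V(x_i)-V(u))\big]+\alpha_ig_i,$$

and the bracket has norm at most $(1-\rho\alpha_i)\|x_i-u\|$. Take the inner product with $2(w_i-u)$ and use $2qab\le a^2+qb^2$ for $q=1-\rho\alpha_i\in[0,1]$. This yields

$$(1+\rho\alpha_i)\|w_i-u\|^2\le d_i+2\alpha_i\langle g_i,w_i-u\rangle.$$

Adding (3.2) and dividing by $\alpha_i$, we obtain

$$\rho\|w_i-u\|^2+\tau\kappa\frac{r_i^2}{\alpha_i}\le\frac{d_i-d_{i+1}}{\alpha_i}+2\langle g_i,w_i-u\rangle.\tag{3.3}$$

*The descent.* Fix $\varepsilon>0$. We claim that there is $N$ such that

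$$d_{i+1}\le\max\{2\varepsilon,\ d_i-\rho\varepsilon\alpha_i\},\qquad\forall i\ge N.\tag{3.4}$$

Suppose that the inequality fails on an infinite set $I$ of indices. For $i\in I$ we have $\|w_i-u\|^2\ge d_{i+1}>2\varepsilon$ by (3.2), and

$$\frac{d_i-d_{i+1}}{\alpha_i}<\rho\varepsilon<\frac\rho2\|w_i-u\|^2.$$

Hence (3.3) gives

$$\rho\varepsilon<\frac\rho2\|w_i-u\|^2+\tau\kappa\frac{r_i^2}{\alpha_i}\le2\langle g_i,w_i-u\rangle,\qquad\forall i\in I.\tag{3.5}$$

By the Cauchy–Schwarz inequality, $\|w_i-u\|\le4\|g_i\|/\rho$ on $I$. Thus $w_i$ is bounded on $I$, and by (3.5) so is $r_i^2/\alpha_i$. Condition 3.2 (iv) now gives $r_i/\lambda_i\to0$ along $I$, and in particular $r_i\to0$ along $I$.

Shrinking $I$, we may assume that $w_i\rightharpoonup p$ along $I$. Since $\|w_i-y_i\|\le r_i$, also $y_i\rightharpoonup p$, so $p\in\mathcal K$. For $v\in\mathcal K$, inequality (3.1) and $\|z_i-w_i\|\le2r_i$ give

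$$f(y_i,v)\ge\frac{\|z_i-v\|^2-\|w_i-v\|^2}{2\lambda_i}\ge\frac{\langle z_i-w_i,w_i-v\rangle}{\lambda_i}\ge-\frac{2r_i}{\lambda_i}\|w_i-v\|.$$

The right side tends to $0$ along $I$, so $p\in S$ by (A3). Passing to the limit in (3.5) and using $u=P_SV(u)$, we find

$$0<\rho\varepsilon\le2\langle V(u)-u,p-u\rangle\le0.$$

This contradiction proves (3.4).

Iterating (3.4) gives

$$d_{n+1}\le\max\Big\{2\varepsilon,\ d_N-\rho\varepsilon\sum_{i=N}^n\alpha_i\Big\},\qquad\forall n\ge N.$$

Since $\sum\alpha_i=\infty$, we have $d_n\le2\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to u$. $\square$

**Remark 3.6.** If $\inf_i\lambda_i>0$, then Condition 3.2 (iv) follows from (i). So Theorem 3.5 contains [15, Theorem 3.8] for all step sizes bounded away from zero. The argument in [15] needs such a bound just before its formula (3.36), where it passes from $\lambda_{i_k}f(y_{i_k},y)$ to $f(y_{i_k},y)$. Theorem 3.5 also allows, for instance, $\alpha_i=1/(i+1)$ with $\lambda_i=\lambda i^{-1/3}$.

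We have not used the following hypotheses of [15]: monotonicity of $\{\alpha_i\}$ and $\{\theta_i\}$, the bounds $\theta_i\le\theta<\frac13$ and $\tau\le\frac12$, subdifferentiability of $f(x,\cdot)$, and the interior or continuity requirement attached to (A1).

The two variants in [15, Algorithms 3.9 and 3.10] are covered as well.

**Corollary 3.7.** *Assume Conditions 2.2 and 3.2 (i)–(iii).*

(a) *If $V\equiv x_0$ and Condition 3.2 (iv) holds, then $x_i\to P_Sx_0$.*

(b) *Let $\mu\in(0,1)$, $\lambda_1\in(0,\frac1{2c})$ and $D_i=f(w_i,z_i)-f(w_i,y_i)-f(y_i,z_i)$. Use the step size rule of [14],*

$$\lambda_{i+1}=\begin{cases}\min\{\lambda_i,\ \mu r_i^2/(2D_i)\},&D_i>0,\\ \lambda_i,&D_i\le0.\end{cases}$$

*Then $x_i\to u=P_SV(u)$.*

*Proof.* Part (a) is a special case of Theorem 3.5. In (b), $D_i\le cr_i^2$ by (A2). Hence $\min\{\lambda_1,\mu/(2c)\}\le\lambda_i\le\lambda_1$ for all $i$, and Theorem 3.5 applies with $\lambda=\lambda_1$. $\square$

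Finally, we show that Condition 3.2 (iv) cannot simply be deleted.

**Example 3.8.** Let $\mathcal H=\mathbb R$, $\mathcal K=[0,\infty)$, $f(x,y)=y-x$ and $V\equiv2$. Condition 2.2 holds with $c_1=c_2=\frac12$, and $S=\{0\}$. Choose

$$x_0=x_1=1,\qquad\tau=\tfrac12,\qquad\theta_i=0,\qquad\alpha_i=\frac1{i+2},\qquad\lambda_i=2\alpha_i\le\tfrac23.$$

Every hypothesis printed in [15] is satisfied. If $x_i=1$, then $w_i=1+\alpha_i$ and $y_i=z_i=w_i-\lambda_i=1-\alpha_i$, so $x_{i+1}=1$. Thus the stopping test is never met and $x_i\equiv1\notin S$, even though $\sum\lambda_i=\infty$.

## 4. Application to data classification problem

In [15], the output weights of an extreme learning machine [6] are trained using $\mathcal K=\mathbb R^m$ and

$$f(x,y)=\langle A^{\top}(Ax-T),y-x\rangle,\qquad V(x)=Cx,\quad0<C<1.$$

Here $A\ne0$ is the hidden layer matrix and $T$ is the target vector. This bifunction is continuous, affine in $y$, and satisfies $f(x,y)+f(y,x)\le0$. Moreover,

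$$f(x,z)-f(x,y)-f(y,z)=\langle A^\top A(x-y),z-y\rangle,$$

so Condition 2.2 holds with $c_1=c_2=\|A\|^2/2$.

The set $S$ consists of the least squares solutions of $Ax=T$, and $u=P_S(Cu)$ is equivalent to $u=P_S0$. Therefore, for a constant step size in $(0,\|A\|^{-2})$ and under Condition 3.2 (i) and (ii), the iterates converge to the minimum norm least squares solution $A^\dagger T$, whatever the value of $C$.

## 5. Conclusions

Under Conditions 2.2 and 3.2, strong convergence of (1.2) follows from the estimate (3.3) and one extraction of a weakly convergent subsequence. Boundedness of the iterates is a consequence of the proof and is not needed beforehand. The theorem of [15] is false without some lower restriction on the step sizes. The restriction $\alpha_i/\lambda_i^2\to0$ suffices, and we do not claim that it is necessary.
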